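\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,microtype,booktabs,array}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\CP}{C_{\mathrm{P}}}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Concentration of Measure on Vector Bundles\\ Without a Holonomy Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Observations in different fibers of a vector bundle must be moved into one vector space before they can be averaged. Existing error bounds charge for this step with a term that grows with the curvature of the connection. We show that no such term is needed when the fibers are aligned well. For every metric connection on every bundle over a weighted Riemannian manifold, there is one family of isometries from the fibers into a Hilbert space that at most doubles the Dirichlet energy of every section. If the sampling measure satisfies a logarithmic Sobolev inequality, there is one such family under which all Lipschitz sections have Gaussian concentration. The loss relative to the flat case is a universal constant, independent of curvature, holonomy, dimension and rank. We also determine what holonomy does cost. For bundles of rank $k$ aligned into $\R^N$, the optimal loss in the variance bound lies between $2$ and $4$ times $(N+1)/(N+1-k)$, and it is exactly $2$ for $N=\infty$. Thus transport into a single fiber can lose a factor of order $k$, while a reference space of twice that dimension loses at most $8$. Curvature-free confidence radii and regression bounds follow.
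\end{abstract}

\section{Introduction}

Imagine buoys scattered over the oceans, each reporting the surface current where it floats. If they reported temperatures, the accuracy of their average would be governed by how quickly temperature varies from place to place. Currents are harder to average, because each is a vector in its own tangent plane. One can carry all the vectors to a common port, but the Earth is curved, and the result depends on the routes taken. A slowly varying current may arrive as a widely scattered cloud of vectors.

In general, the planes are the fibers $E_x$ of a vector bundle $E$ over a manifold $M$, and the current is a section $s$. A connection $\nabla$ specifies both how vectors are carried and how quickly $s$ varies. When the bundle is a product with the trivial connection, sections are functions and concentration of measure applies. A Poincar\'e inequality bounds the variance of $s$ by its gradient, and a logarithmic Sobolev inequality gives Gaussian tails \cite{GM,Gross,AS}. When the connection has holonomy, no identification of the fibers turns $\nabla s$ into an ordinary derivative, and these results no longer apply.

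Das and Sn\'a\v{s}el \cite{DS} recently asked what holonomy costs in statistical accuracy. They transport each observation to a reference fiber and bound the error of the average by a stochastic term of order $B/\sqrt n$ plus a holonomy term of order $B\zeta D^2$. Here $B$ bounds the section, $\zeta$ bounds the curvature, and $D$ is the radius of the support. They argue that the second term is an error floor inherent in aligning fibers.

We treat the alignment as something to be chosen, once and for all sections. We prove that it can be chosen so that the concentration inequalities of the flat case hold on every bundle, up to universal constants. The curvature may be arbitrarily large, the bundle may be topologically nontrivial, and the data may cover the cut locus.

\paragraph{Contributions.}
\begin{itemize}
\item We prove a linear form of Kato's inequality: there are isometries $J_x:E_x\to\ell^2$ with $\int|\dd(Js)|^2\le2\int|\nabla s|^2$ for all sections $s$ (Theorem~\ref{thm:kato}).
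\item We deduce a Poincar\'e inequality for sections in reference spaces of any dimension $N\ge k$ (Theorem~\ref{thm:poincare}). Lower bounds match it within a factor $2$ for all $k$ and $N$, and exactly for $N=\infty$ (Theorem~\ref{thm:lower}).
\item Our main result is that a scalar logarithmic Sobolev inequality gives Gaussian concentration for all sections in one alignment. A Poincar\'e inequality gives the corresponding exponential-type moment bounds (Theorem~\ref{thm:main}).
\item We obtain confidence radii and a bias--variance decomposition with no curvature term. Every scalar linear smoother extends to sections with at most twice its worst-case risk (Corollaries~\ref{cor:conf}--\ref{cor:mom}, Theorem~\ref{thm:bv}).
\end{itemize}

\paragraph{Scope and reading guide.}
The bundle, its connection and the sampling measure are regarded as known, and the section as unknown. Section~\ref{sec:method} fixes the setting. Sections~\ref{sec:main} and~\ref{sec:hol} state the results, and Section~\ref{sec:apps} gives examples. Complete proofs are in the appendix. The central argument is Proposition~\ref{prop:step}.

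\section{Related Work}

The closest work is \cite{DS}, from which we take the question and the estimator. We use none of its results. Its Theorem~3 correctly bounds the difference between the means produced by two transport rules. Its Theorem~4 asserts a minimax lower bound that does not vanish as $n\to\infty$. For a known rule this cannot hold, since the empirical mean has expected error at most $B/\sqrt n$; the proof given there assumes that the holonomy term is $O(n^{-1/2})$. Theorem~\ref{thm:lower} gives a different lower bound, valid for all transport rules.

Dimension-free bounds for means of points of a curved space are developed in \cite{LPRS,BS,BBS}. Moment bounds from functional inequalities go back to \cite{GM,AS} and have matrix versions \cite{GKS,HT}, all for functions with values in a fixed linear space. For sections, Kato's inequality $|\dd|s||\le|\nabla s|$ \cite{HSU} gives concentration of the length $|s|$, but says nothing about the direction of $s$. Narasimhan and Ramanan \cite{NR} realize every metric connection by an embedding in a trivial bundle. The derivative of the embedded section then contains a second fundamental form, which must be large where the curvature is large.

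Connection Laplacians entered data analysis through vector diffusion maps \cite{SW}; see \cite{Tandon} for a recent extension. Bandeira, Singer and Spielman \cite{BSS} align frames on a graph by polar decomposition of low eigenvectors, with an error controlled by the low eigenvalues and a power of the rank. Egidi, Liu, M\"unch and Peyerimhoff \cite{ELMP} prove a spectral gap for weak magnetic fields under positive Ricci curvature. Both results are informative when the connection is close to flat. To our knowledge, Theorems~\ref{thm:kato}--\ref{thm:main} are new even for line bundles.

Several ingredients of the proofs are borrowed. Theorem~\ref{thm:kato} combines the Araki--Yamagami inequality \cite{AY} with the Hahn--Banach argument familiar from Grothendieck-type factorization theorems \cite{Pisier}. Alternating linear smoothing with fiberwise normalization, as we do for Theorem~\ref{thm:main}, is in the spirit of \cite{Boumal,SSC}. Lemma~\ref{lem:comm} is an analytic counterpart of the forward--backward martingale estimate of Lyons and Zheng \cite{LZ}.

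\section{Method}\label{sec:method}

\subsection{Geometric preliminaries}

Let $M$ be a connected Riemannian manifold without boundary. It need not be complete, so open geodesic balls are allowed. Let $\mu$ be a probability measure on $M$ with a smooth positive density. Let $E\to M$ be a smooth real vector bundle of rank $k$, with a bundle metric and a compatible connection $\nabla$. Nothing further is assumed about $E$ or $\nabla$.

We write $|\cdot|$ for norms of vectors and $\|\cdot\|_p$ for $L^p(\mu)$ norms. As usual, $|\nabla s|^2=\sum_i|\nabla_{e_i}s|^2$ for an orthonormal basis $(e_i)$ of the tangent space. The space $W^{1,2}(E)$ consists of all $s\in L^2(E)$ whose distributional derivative $\nabla s$ is in $L^2$. For a Hilbert-valued function, $\Var(f)=\|f-\int f\,\dd\mu\|_2^2$. The letter $C$ denotes a universal constant.

Both assumptions concern only real-valued functions on the base.

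\begin{assumption}[Poincar\'e inequality]\label{as:P}
$\Var(f)\le\CP\|\dd f\|_2^2$ for all real $f\in W^{1,2}$.
\end{assumption}

\begin{assumption}[Logarithmic Sobolev inequality]\label{as:LS}
$\Ent_\mu(f^2)\le2\CLS\|\dd f\|_2^2$ for all real $f\in W^{1,2}$.
\end{assumption}

Assumption~\ref{as:LS} implies Assumption~\ref{as:P} with $\CP=\CLS$, and it holds on every compact manifold. It holds with $\CLS=1/\rho$ if $M$ is complete, $\mu=e^{-\Psi}\mathrm{vol}$ and $\mathrm{Ric}+\mathrm{Hess}\,\Psi\ge\rho>0$; see \cite[Chapter~5]{BGL}.

\subsection{Alignments and aligned means}

\begin{definition}
Let $k\le N\le\infty$, with $\R^\infty:=\ell^2$. An \emph{alignment of dimension $N$} is a measurable family of linear isometric embeddings $P_x:E_x\to\R^N$.
\end{definition}

Every transport rule in the sense of \cite{DS}, that is, parallel transport to a fiber $E_{x_0}$ along measurably chosen curves, is an alignment of dimension $k$. A general alignment need not come from curves. Given independent $X_1,\dots,X_n\sim\mu$, put
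\[
Y_i=P_{X_i}s(X_i),\qquad \bar Y_n=\frac1n\sum_{i=1}^nY_i,\qquad T_Ps=\int P_xs(x)\,\dd\mu(x).
\]
Thus $T_Ps$ is the population mean, and $\E|\bar Y_n-T_Ps|^2=\Var(Ps)/n$. The dimension of the reference space enters through
\[
\omega=\frac{N+1}{N+1-k}\qquad(\omega=1\text{ if }N=\infty).
\]
Note that $\omega=k+1$ for $N=k$, and $\omega\le2$ for $N\ge2k-1$.

\section{Main concentration results}\label{sec:main}

In each theorem below, the alignment depends on $(M,\mu,E,\nabla)$ and is the same for all sections. Kato's inequality uses the nonlinear map $s\mapsto|s|$, which is of no help in averaging. The first theorem replaces it by a linear map.

\begin{theorem}[Linear Kato inequality]\label{thm:kato}
There is an alignment $J$ of infinite dimension such that, for every $s\in W^{1,2}(E)$, the function $Js$ is in $W^{1,2}(M;\ell^2)$ and
\[
\int|\dd(Js)|^2\,\dd\mu\le2\int|\nabla s|^2\,\dd\mu .
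\]
\end{theorem}

This needs neither assumption. Under the first one it bounds variances, and the reference space can be made finite-dimensional.

\begin{theorem}[Poincar\'e inequality for sections]\label{thm:poincare}
Under Assumption~\ref{as:P}, $\Var(Js)\le2\CP\|\nabla s\|_2^2$ for all $s\in W^{1,2}(E)$. For every finite $N\ge k$ there is an alignment $P$ of dimension $N$ with
\[
\Var(Ps)\le4\omega\,\CP\|\nabla s\|_2^2\qquad\text{for all }s\in W^{1,2}(E).
\]
\end{theorem}

Tail bounds do not follow from Theorem~\ref{thm:kato} in the usual way. The classical arguments need pointwise or $L^p$ control of $\dd(Js)$, and we have only $L^2$ control. A further construction gives the following.

\begin{theorem}[Concentration of measure for sections]\label{thm:main}
Let $k\le N\le\infty$.

\emph{(i) Gaussian concentration.} Under Assumption~\ref{as:LS}, there is one alignment $P$ of dimension $N$ such that, for all $s\in W^{1,2}(E)$ and all $p\in[2,\infty)$,
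\[
\|Ps-T_Ps\|_p\le C\sqrt{\CLS}\,\bigl(\sqrt\omega\,\|\nabla s\|_2+\sqrt p\,\|\nabla s\|_p\bigr).
\]

\emph{(ii) Exponential concentration.} Under Assumption~\ref{as:P}, for each $p\in[2,\infty)$ there is an alignment $P$ of dimension $N$ such that, for all $s\in W^{1,2}(E)$,
\[
\|Ps-T_Ps\|_p\le C\sqrt{\CP}\,\bigl(\sqrt\omega\,\|\nabla s\|_2+p\,\|\nabla s\|_p\bigr).
\]
\end{theorem}

For $N\ge2k-1$ these are the scalar moment inequalities of \cite{GM,AS}, up to the value of $C$. The orders $\sqrt p$ and $p$ are optimal. Indeed, every alignment satisfies $\|Ps-T_Ps\|_p\ge\|s\|_p-\|s\|_1$, and one can take $s(x)=x$ on the line with the Gaussian or the logistic law.

\begin{corollary}[Confidence radii]\label{cor:conf}
Let $P$ be as in Theorem~\ref{thm:main}(i), let $s\in W^{1,2}(E)$ satisfy $|\nabla s|\le L$, and let $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$:
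\[
|Y_1-T_Ps|\le CL\sqrt{\CLS\bigl(\omega+\log(2/\delta)\bigr)},\qquad
|\bar Y_n-T_Ps|\le CL\sqrt{\frac{\omega\,\CLS\log(2/\delta)}n}.
\]
\end{corollary}

Neither the size of $s$ nor the diameter of $M$ appears. On the unit sphere $S^d$ with the uniform law, the second radius is of order $L\sqrt{\log(2/\delta)/(nd)}$ for every bundle and every connection, once $N\ge2k-1$.

\section{Holonomy and the bias--variance decomposition}\label{sec:hol}

Different alignments have different means. To compare them we use a loss that involves no alignment, namely the $L^2$ error in recovering $s$. We also allow noise. Suppose that we observe $X_i$ and
\begin{equation}\label{eq:model}
Z_i=s(X_i)+\xi_i\in E_{X_i},\qquad \E[\xi_i\mid X_i]=0,\qquad \E[|\xi_i|^2\mid X_i]\le\sigma^2,
\end{equation}
where the pairs $(X_i,\xi_i)$ are i.i.d.

\begin{theorem}[No holonomy floor]\label{thm:bv}
Let $J$ be as in Theorem~\ref{thm:kato}.

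\emph{(i) Means.} Put $\bar Z=\frac1n\sum_iJ_{X_i}Z_i$ and $\hat s(x)=J_x^*\bar Z$. Under Assumption~\ref{as:P},
\[
\E\|\hat s-s\|_2^2\le2\Bigl(1+\frac1n\Bigr)\CP\|\nabla s\|_2^2+\frac{\sigma^2}n .
\]
Moreover $|T_P\hat s-T_Ps|\le\|\hat s-s\|_2$ for every alignment $P$.

\emph{(ii) Regression.} Let $w_i(x)=w_i(x;X_1,\dots,X_n)$ be real weights and let $L>0$. Let $R_n$ be the supremum of $\E\|\sum_iw_iZ_i-f\|_2^2$ over real-valued models \eqref{eq:model} whose regression function $f$ has $\|\dd f\|_2\le L$. Then on every bundle the estimator
\[
\hat s(x)=\sum_iw_i(x)\,J_x^*J_{X_i}Z_i
\]
satisfies $\E\|\hat s-s\|_2^2\le2R_n$ whenever $\|\nabla s\|_2\le L$.
\end{theorem}

Apart from the factor $2$, part (i) is the usual bound for approximating a function by its sample mean. It also shows that the single vector $\bar Z$ determines the means under all transport rules at once, with an error governed by the variation of $s$. Part (ii) covers kernel, nearest-neighbor, series and spline estimators. Each keeps its scalar rate on this smoothness class, uniformly over all connections.

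\subsection{Minimax lower bounds}

Holonomy does have a price, and Theorem~\ref{thm:poincare} identifies it.

\begin{theorem}[Lower bounds for all alignments]\label{thm:lower}
Let $\ell>k$, and let $E$ be the tautological bundle over the Grassmannian of $k$-planes in $\R^\ell$, with its standard connection. Let $\mu$ be uniform and let $\CP$ be its optimal Poincar\'e constant.

\emph{(i)} For every alignment $P$, of any dimension, some smooth section satisfies $\Var(Ps)\ge2\CP\|\nabla s\|_2^2>0$.

\emph{(ii)} For every alignment $P$ of dimension $N=\ell-1$, some smooth section satisfies $\Var(Ps)\ge2\omega\,\CP\|\nabla s\|_2^2>0$.
\end{theorem}

Hence the constant $2$ in Theorem~\ref{thm:kato} is optimal in every rank. To summarize, define
\[
\Gamma(k,N)=\sup_{(M,\mu,E,\nabla)}\ \inf_P\ \sup_s\ \frac{n\,\E|\bar Y_n-T_Ps|^2}{\CP\|\nabla s\|_2^2},
\]
over bundles of rank $k$ and alignments of dimension $N$, with $0/0=0$. Then
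\[
\Gamma(k,\infty)=2,\qquad \frac{2(N+1)}{N+1-k}\le\Gamma(k,N)\le\frac{4(N+1)}{N+1-k}.
\]
In particular, there is a bundle on which every rule for transporting to a single fiber loses a factor $2(k+1)$.

\subsection{Robustness}

Finite energy and finite noise variance suffice if the average is replaced by a geometric median of block means.

\begin{corollary}[Median of means]\label{cor:mom}
Assume \eqref{eq:model} and Assumption~\ref{as:P}, and let $P$ be as in Theorem~\ref{thm:poincare}. If $n\ge C\log(2/\delta)$, the geometric median-of-means estimator $\widetilde Z$ of \cite{Minsker}, applied to the vectors $P_{X_i}Z_i$, satisfies with probability at least $1-\delta$
\[
|\widetilde Z-T_Ps|\le C\sqrt{\frac{(\omega\,\CP\|\nabla s\|_2^2+\sigma^2)\log(2/\delta)}n}.
\]
\end{corollary}

\section{Examples and Applications}\label{sec:apps}

\subsection{Spheres}

Let $M=S^d$, $d\ge2$, with the uniform law, so that $\CP=1/d$.

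\paragraph{Tangent vectors.}
For $E=TS^d$, the inclusions $J_x:T_xS^d\subset\R^{d+1}$ satisfy the inequality of Theorem~\ref{thm:kato}. Indeed $|\dd(Js)|^2=|\nabla s|^2+|s|^2$, and the lowest eigenvalue of $\nabla^*\nabla$ on $TS^d$ is $1$. Now take any rule for transporting to one tangent space. The fields $s_v(x)=v-\ip vxx$ form a space of dimension $d+1$, so a nonzero one has transported mean zero. Its transported variance is $\|s_v\|_2^2=\|\nabla s_v\|_2^2=d\,\CP\|\nabla s_v\|_2^2$. One extra coordinate therefore reduces the loss from at least $d$ to at most $2$.

\paragraph{Geodesic transport can fail in rank two.}
Use polar coordinates $(r,\theta)$ about $x_0$. On $S^d\times\mathbb C$ take $\nabla=\dd+i\,b(r)\varphi(\theta)\,\dd r$, where $\varphi(\theta)=\arctan(\sqrt d\,\theta_1)$ and $b$ is a fixed bump of integral one supported in $(1/4,1/2)$. For $s\equiv1$, the derivative $\nabla s$ is bounded and supported on a set of measure $e^{-cd}$. Geodesic transport to $x_0$ sends $s(x)$ to $e^{i\varphi(\theta)}$ when $r\ge1/2$, so its variance stays bounded away from zero as $d\to\infty$. The variance in Theorem~\ref{thm:poincare}, with $N=2$, is exponentially small.

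\subsection{Gauge-equivariant networks}

On a finite graph the alignment can be computed. Suppose that each edge $xy$ carries a weight $w_{xy}\ge0$ and a matrix $O_{xy}\in O(k)$.

\begin{proposition}\label{prop:graph}
There are isometries $J_x:\R^k\to\ell^2$ such that, for all node features $s_x\in\R^k$,
\[
\sum_{xy}w_{xy}|J_xs_x-J_ys_y|^2\le2\sum_{xy}w_{xy}|s_x-O_{xy}s_y|^2 .
\]
The block matrix $(J_x^*J_y)$ can be found by solving a semidefinite feasibility problem.
\end{proposition}

Features that vary little along edges can thus be pooled globally, whatever the holonomy around cycles.

\subsection{Data-dependent reference points}

Let $\hat x:M^n\to M$ be a smooth estimator of location. A statistic with values in $E_{\hat x(X_1,\dots,X_n)}$ is a section of the pullback bundle over $M^n$. Both assumptions pass to $\mu^{\otimes n}$ with unchanged constants. Theorems~\ref{thm:poincare} and~\ref{thm:main} therefore apply to such statistics, linear or not, with constants independent of $n$.

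\section{Comparison with Related Works}

Table~\ref{tab} compares the hypotheses. Earlier concentration results use a fixed vector space, discard the direction of the section, or make no use of its regularity. Since our alignments are isometric, the Hoeffding bound of order $B/\sqrt n$ also remains valid for them.

\begin{table}[htbp]
\centering\footnotesize
\renewcommand{\arraystretch}{1.2}
\caption{Concentration and alignment results for vector-valued data.}\label{tab}
\begin{tabular}{p{3.1cm}p{3.1cm}p{4.3cm}p{3.6cm}}
\toprule
\textbf{Framework}&\textbf{Setting}&\textbf{Quantity controlled}&\textbf{Role of holonomy}\\
\midrule
\cite{GM,AS,GKS,HT}&Fixed linear space&Tails, by the gradient&Absent\\
Kato's inequality \cite{HSU}&Any connection&The length $|s|$ only&No loss\\
\cite{BSS}&Connection graphs&Mean misalignment of frames&Enters through low eigenvalues\\
\cite{DS}&Bounded sections&Transported mean, by $\sup|s|$&Additive term $B\zeta D^2$\\
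This paper&Any connection&All moments of the aligned section, by $\nabla s$&Universal factor for $N\ge2k-1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Concentration of measure passes from a manifold to every vector bundle over it, provided that the fibers are suitably aligned. Holonomy costs a factor of $2$ in the variance bound. A further factor, of order $(N+1)/(N+1-k)$, is the cost of a small reference space. Neither grows with the curvature.

\paragraph{Limitations and outlook.}
On manifolds our alignments are obtained by compactness, and they depend on $\mu$. Learning one from samples is a natural next problem. Alignments of dimension $k$ cannot be continuous when the bundle is nontrivial. The constant in Theorem~\ref{thm:main} is large and has not been optimized. We do not know whether one alignment can serve for all $p$ in Theorem~\ref{thm:main}(ii), or the exact value of $\Gamma(k,N)$ for finite $N$.

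\section*{Impact Statement}

This work is mathematical. It may inform the design of averaging and pooling steps for geometric data, and it involves no data or deployed system.

\begin{thebibliography}{99}\small
\bibitem{AS} S.~Aida and D.~Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.} 1, 1994.
\bibitem{AY} H.~Araki and S.~Yamagami. An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.} 81, 1981.
\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BSS} A.~S. Bandeira, A.~Singer and D.~A. Spielman. A Cheeger inequality for the graph connection Laplacian. \emph{SIAM J. Matrix Anal. Appl.} 34, 2013.
\bibitem{BBS} Y.~Boukhateb, V.-E. Brunel and A.~J. Stromme. Geometry and barycenters in large CAT$(\kappa)$ spaces. arXiv:2610.17909.
\bibitem{Boumal} N.~Boumal. Nonconvex phase synchronization. \emph{SIAM J. Optim.} 26, 2016.
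\bibitem{BS} V.-E. Brunel and J.~Serres. Finite sample bounds for barycenter estimation in geodesic spaces. arXiv:2502.14069.
\bibitem{DS} S.~Das and V.~Sn\'a\v{s}el. Sharp concentration bounds for bundle-valued statistics on manifolds. arXiv:2607.10592.
\bibitem{ELMP} M.~Egidi, S.~Liu, F.~M\"unch and N.~Peyerimhoff. Ricci curvature and eigenvalue estimates for the magnetic Laplacian on manifolds. arXiv:1608.01955.
\bibitem{GKS} A.~Garg, T.~Kathuria and N.~Srivastava. Scalar Poincar\'e implies matrix Poincar\'e. arXiv:2006.09567.
\bibitem{GM} M.~Gromov and V.~D. Milman. A topological application of the isoperimetric inequality. \emph{Amer. J. Math.} 105, 1983.
\bibitem{Gross} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1975.
\bibitem{HSU} H.~Hess, R.~Schrader and D.~A. Uhlenbrock. Kato's inequality and the spectral distribution of Laplacians on compact Riemannian manifolds. \emph{J. Differential Geom.} 15, 1980.
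\bibitem{HT} D.~Huang and J.~A. Tropp. From Poincar\'e inequalities to nonlinear matrix concentration. arXiv:2006.16561.
\bibitem{JC} A.~T. James and A.~G. Constantine. Generalized Jacobi polynomials as spherical functions of the Grassmann manifold. \emph{Proc. London Math. Soc.} (3) 29, 1974.
\bibitem{LPRS} T.~Le Gouic, Q.~Paris, P.~Rigollet and A.~J. Stromme. Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. arXiv:1908.00828.
\bibitem{LZ} T.~J. Lyons and W.~Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158, 1988.
\bibitem{Minsker} S.~Minsker. Geometric median and robust estimation in Banach spaces. \emph{Bernoulli} 21, 2015.
\bibitem{NR} M.~S. Narasimhan and S.~Ramanan. Existence of universal connections. \emph{Amer. J. Math.} 83, 1961.
\bibitem{Pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
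\bibitem{Pisier} G.~Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.} 49, 2012.
\bibitem{SSC} N.~Sharp, Y.~Soliman and K.~Crane. The vector heat method. \emph{ACM Trans. Graph.} 38, 2019.
\bibitem{SW} A.~Singer and H.-T. Wu. Vector diffusion maps and the connection Laplacian. \emph{Comm. Pure Appl. Math.} 65, 2012.
\bibitem{Tandon} K.~Tandon, J.~Gould, T.~Bhatia, F.~Dominici, A.~Ribeiro and C.~Battiloro. Consistent geometric deep learning via Hilbert bundles and cellular sheaves. arXiv:2605.06395.
\end{thebibliography}

\clearpage
\appendix

\paragraph{Appendix Roadmap.}
Appendix~\ref{app:prelim} contains three lemmas of linear algebra. Appendix~\ref{app:kato} proves Theorems~\ref{thm:kato} and~\ref{thm:poincare} and Proposition~\ref{prop:graph}. Appendix~\ref{app:heat} studies the heat flow of an alignment, and Appendix~\ref{app:main} uses it to prove Theorem~\ref{thm:main}. Appendix~\ref{app:stat} proves the statistical consequences and the lower bounds.

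\section{Preliminaries}\label{app:prelim}

A \emph{field} is a measurable family of linear maps $V_x:E_x\to\ell^2$. We identify $\ell^2\oplus\ell^2$ with $\ell^2$ when convenient. For a bounded field put $T_Vs=\int Vs\,\dd\mu$. The adjoint of $T_V:L^2(E)\to\ell^2$ is given by $(T_V^*v)(x)=V_x^*v$. For an alignment it follows that
\begin{equation}\label{eq:T}
\|T_P\|\le1,\qquad \|T_P\|_{\HS}^2=\int\tr(P_x^*P_x)\,\dd\mu=k,\qquad \Var(Ps)=\|s\|_2^2-|T_Ps|^2 .
\end{equation}
We often recenter: for any constant vector $v$, $\|f-\int f\,\dd\mu\|_p\le2\|f-v\|_p$, and the factor $2$ is unnecessary when $p=2$.

For a linear map $\Phi$ write $|\Phi|=(\Phi^*\Phi)^{1/2}$. A field $\Phi$ with values in a space of dimension at least $k$ factors as $\Phi_x=P_x|\Phi_x|$, where $P$ is an alignment into the same space. The map $P_x$ is determined on the range of $|\Phi_x|$, and Gram--Schmidt extends it measurably to the kernel. We call $P$ a \emph{polar factor} of $\Phi$.

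The \emph{truncations} $s\min(1,R/|s|)$ of $s\in W^{1,2}(E)$ are bounded, have covariant derivative bounded pointwise by $|\nabla s|$, and converge to $s$ pointwise and in $L^2$ as $R\to\infty$.

\begin{lemma}[Araki--Yamagami \cite{AY}]\label{lem:AY}
For real matrices $U,U'$ of the same shape, $\bigl\||U|-|U'|\bigr\|_{\HS}^2\le2\|U-U'\|_{\HS}^2$.
\end{lemma}

\begin{proof}
If $H,H'$ are symmetric with orthonormal eigenpairs $(a_i,u_i)$ and $(b_j,v_j)$, then $\|H-H'\|_{\HS}^2=\sum_{i,j}(a_i-b_j)^2\ip{u_i}{v_j}^2$. Hence $\||H|-|H'|\|_{\HS}\le\|H-H'\|_{\HS}$. Apply this to $H=\bigl(\begin{smallmatrix}0&U\\U^*&0\end{smallmatrix}\bigr)$, for which $|H|=\mathrm{diag}(|U^*|,|U|)$, and to the analogous $H'$.
\end{proof}

The next lemma reduces the search for an isometry to two conditions that are linear in the unknown map.

\begin{lemma}[Rounding]\label{lem:round}
If $\Phi=P|\Phi|$ with $P$ an isometric embedding, then for all vectors $u,v$,
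\[
|Pu-v|\le|\Phi u-v|+|\Phi^*v-u| .
\]
\end{lemma}

\begin{proof}
Put $a=\Phi u-v$ and $b=\Phi^*v-u$. Then $(|\Phi|^2-I)u=\Phi^*a+b$, so $\Phi u-Pu=P(I+|\Phi|)^{-1}(|\Phi|P^*a+b)$. Therefore
\[
Pu-v=\bigl(I-P(I+|\Phi|)^{-1}|\Phi|P^*\bigr)a-P(I+|\Phi|)^{-1}b .
\]
Both operators on the right are contractions.
\end{proof}

\begin{lemma}[Reducing the dimension]\label{lem:compress}
For every alignment $P$ into $\ell^2$ and every finite $N\ge k$, there is an alignment $P'$ of dimension $N$ such that, for all $s\in L^2(E)$ and $p\ge2$,
\[
\Var(P's)\le2\omega\Var(Ps),\qquad
\|P's-T_{P'}s\|_p\le2\sqrt2\Bigl(\|Ps-T_Ps\|_p+\sqrt{\omega\Var(Ps)}\Bigr).
\]
\end{lemma}

\begin{proof}
Write $T_Ps=\sum_j\tau_j\ip s{u_j}v_j$, with $(u_j)$ and $(v_j)$ orthonormal and $\tau_1\ge\tau_2\ge\cdots\ge0$. Let $\Pi$ be the projection onto the span of $v_1,\dots,v_N$. By \eqref{eq:T}, $\tau_j\le1$ for all $j$ and $\tau_j^2\le k/(N+1)$ for $j>N$. Thus $\tau_j^2\le(\omega-1)(1-\tau_j^2)$ for $j>N$, and
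\begin{equation}\label{eq:tail}
|(I-\Pi)T_Ps|^2\le(\omega-1)\sum_{j>N}(1-\tau_j^2)\ip s{u_j}^2\le(\omega-1)\Var(Ps).
\end{equation}
Let $P'$ be a polar factor of $\Pi P$ with values in the range of $\Pi$. Since $(1-a)^2\le1-a^2$ on $[0,1]$, we have $|P'_xu-\Pi P_xu|\le|(I-\Pi)P_xu|$. For $v$ in the range of $\Pi$ this gives
\[
|P'_xu-v|\le|(I-\Pi)P_xu|+|\Pi P_xu-v|\le\sqrt2\,|P_xu-v| .
\]
Take $u=s(x)$ and $v=\Pi T_Ps$. By \eqref{eq:tail}, $\|Ps-v\|_2^2\le\omega\Var(Ps)$ and $\|Ps-v\|_p\le\|Ps-T_Ps\|_p+\sqrt{\omega\Var(Ps)}$. Recentering finishes the proof.
\end{proof}

\section{The Linear Kato Inequality}\label{app:kato}

\begin{proof}[Proof of Theorem~\ref{thm:kato}]
By the Meyers--Serrin theorem, we can choose smooth sections $s_1,s_2,\dots$ in $W^{1,2}(E)$ whose span is dense and whose values span every fiber. Fix $m$. Call $f=(f_1,\dots,f_m)\in W^{1,2}(M;\ell^2)^m$ a \emph{copy} if $\ip{f_i}{f_j}=\ip{s_i}{s_j}$ almost everywhere for all $i,j\le m$. Define positive semidefinite matrices
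\[
G_{ij}=\int\ip{\nabla s_i}{\nabla s_j}\,\dd\mu,\qquad G(f)_{ij}=\int\ip{\dd f_i}{\dd f_j}\,\dd\mu .
\]

\medskip\noindent\textit{Step 1: For each positive definite $\Lambda$, some copy has $\tr\Lambda G(f)\le2\tr\Lambda G$.}
Let $U_x:\R^m\to E_x$ be the map with columns $s_1(x),\dots,s_m(x)$, multiplied on the right by $\Lambda^{1/2}$. The matrix $|U_x|$ is unchanged if $U_x$ is composed with an isometry of the fiber. We may therefore compute it along any curve in a parallel orthonormal frame. Lemma~\ref{lem:AY} then shows that $x\mapsto|U_x|$ is locally Lipschitz, and that
\[
\bigl\|\partial_e|U|\bigr\|_{\HS}^2\le2\|\nabla_eU\|_{\HS}^2
\]
for every tangent vector $e$ at each point of differentiability. Let $f_i(x)$ be the columns of $|U_x|\Lambda^{-1/2}$. Their Gram matrix is $\Lambda^{-1/2}U_x^*U_x\Lambda^{-1/2}=(\ip{s_i}{s_j})$. Summing the displayed inequality over an orthonormal basis and integrating shows that $f$ is a copy with the required bound.

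\medskip\noindent\textit{Step 2: For each $\varepsilon>0$, some copy has $G(f)\prec2G+\varepsilon I$.}
The set $\mathcal C$ of all matrices $G(f)$ is convex, because $\sqrt a\,f\oplus\sqrt{1-a}\,f'$ is a copy whenever $f$ and $f'$ are. Suppose that $\mathcal C$ misses the open convex set $\{H:H\prec2G+\varepsilon I\}$. A separating hyperplane gives a symmetric $\Lambda\ne0$ with $\tr\Lambda G(f)\ge\tr\Lambda H$ for all copies $f$ and all such $H$. This forces $\Lambda\succeq0$ and
\[
\tr\Lambda G(f)\ge2\tr\Lambda G+\varepsilon\tr\Lambda\qquad\text{for all copies }f .
\]
Step~1, applied to $\Lambda+\eta I$, gives a copy with $\tr\Lambda G(f)\le2\tr\Lambda G+2\eta\tr G$. For small $\eta>0$ this is a contradiction.

\medskip\noindent\textit{Step 3: Passage to the limit.}
Let $f^{(m)}$ be the copy from Step~2 with $\varepsilon=1/m$, and put $f_i^{(m)}=0$ for $i>m$. Fix an orthonormal basis $(\phi_a)$ of $L^2(\mu)$. Enumerate the pairs $(i,a)$, and let $c_j^{(m)}=\int\phi_af_i^{(m)}\,\dd\mu$ correspond to the $j$th pair. After applying an orthogonal map of $\ell^2$ to $f^{(m)}$, we may assume that $c_j^{(m)}\in\R^j$ for $j\le m$. Along a diagonal subsequence, every $c_j^{(m)}$ converges in norm. Since $\|f_i^{(m)}\|_2\le\|s_i\|_2$, it follows that $\int\phi f_i^{(m)}\,\dd\mu$ converges in norm for every $\phi\in L^2(\mu)$.

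Let $\Omega$ be a relatively compact smooth domain. Let $\psi_a$ be the orthonormal Neumann eigenfunctions of $(\Omega,\mu)$, with eigenvalues $\nu_a\uparrow\infty$. Then
\[
\sum_{a\ge a_0}\Bigl|\int_\Omega\psi_af_i^{(m)}\,\dd\mu\Bigr|^2\le\frac{2\|\nabla s_i\|_2^2+1}{\nu_{a_0}}
\]
uniformly in $m$, and each coefficient converges in norm. So $f_i^{(m)}$ converges in $L^2(\Omega;\ell^2)$. As $|f_i^{(m)}|\le|s_i|$ and $\Omega$ is arbitrary, it converges in $L^2(M;\ell^2)$, say to $f_i$.

\medskip\noindent\textit{Step 4: The alignment.}
Almost everywhere, $\ip{f_i}{f_j}=\ip{s_i}{s_j}$ for all $i,j$. Hence $J_xs_i(x)=f_i(x)$ defines a measurable family of linear isometries, which we extend measurably over the exceptional null set. For a finite sum $s=\sum c_is_i$ and large $m$,
\[
\Bigl\|\dd\sum c_if_i^{(m)}\Bigr\|_2^2\le2\|\nabla s\|_2^2+|c|^2/m .
\]
The Dirichlet energy is lower semicontinuous in $L^2$, so $\|\dd(Js)\|_2^2\le2\|\nabla s\|_2^2$. By density this holds on all of $W^{1,2}(E)$.
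\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poincare}]
Apply Assumption~\ref{as:P} to each coordinate of $Js$, sum, and use Theorem~\ref{thm:kato}. For finite $N$, apply Lemma~\ref{lem:compress} to $J$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:graph}]
Let $s_1,\dots,s_m$ be a basis of the space of all node features, and replace the two Dirichlet integrals by the two sums over edges. Since $|O_{xy}U_y|=|U_y|$, Lemma~\ref{lem:AY} gives $\||U_x|-|U_y|\|_{\HS}^2\le2\|U_x-O_{xy}U_y\|_{\HS}^2$. Steps~1 and~2 above now give the inequality up to an arbitrarily small multiple of a fixed quadratic form. With $K_{xy}=J_x^*J_y$, its left side is
\[
\sum_{xy}w_{xy}\bigl(|s_x|^2+|s_y|^2-2\ip{s_x}{K_{xy}s_y}\bigr),
\]
which is affine in $K$. The matrices $K$ that arise are exactly the positive semidefinite ones with identity diagonal blocks. They form a compact set, so the error can be removed. All constraints on $K$ are linear equations or linear matrix inequalities.
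\end{proof}

\section{Heat Flow of Alignments}\label{app:heat}

Let $\Delta_E\ge0$ be the self-adjoint operator of the closed form $\|\nabla s\|_2^2$ on $W^{1,2}(E)$, and put $Q_t^E=e^{-t\Delta_E}$. Let $\Delta$ and $Q_t$ be the scalar versions. The semigroup $Q_t$ is symmetric and Markov, and it acts coordinatewise on $\ell^2$-valued functions. The first lemma is standard \cite{HSU}. We include a proof because $M$ may be incomplete.

\begin{lemma}[Domination]\label{lem:dom}
For $t>0$ we have $|Q_t^Eu|\le Q_t|u|$. If $p_t(x,\dd y)$ is the transition kernel of $Q_t$, there are contractions $H_t(x,y):E_y\to E_x$ with
\[
Q_t^Eu(x)=\int H_t(x,y)u(y)\,p_t(x,\dd y).
\]
\end{lemma}

\begin{proof}
Let $u=(I+\varepsilon\Delta_E)^{-1}f$ and $\rho=(|u|^2+\eta^2)^{1/2}$. Let $\phi=(I+\varepsilon\Delta)^{-1}h$ with $h\ge0$ bounded, so that $\phi\ge0$ is bounded too. Testing the equation for $u$ against $\phi u/\rho$ gives
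\[
\int\phi\frac{|u|^2}\rho+\varepsilon\int\ip{\dd\phi}{\dd\rho}+\varepsilon\int\phi\frac{|\nabla u|^2-|\dd\rho|^2}\rho\le\int\phi|f| .
\]
The third term is nonnegative, and the second equals $\int(h-\phi)\rho$. Letting $\eta\to0$ gives $\int h|u|\le\int\phi|f|$, that is, $|u|\le(I+\varepsilon\Delta)^{-1}|f|$. Iterating $j$ times with $\varepsilon=t/j$ and letting $j\to\infty$ proves the first claim. By interior elliptic regularity, both semigroups map $L^2$ continuously into $C^\infty$. They therefore have kernels, and the first claim holds at every point. It says that the operator norm of the first kernel is at most the second kernel.
\end{proof}

For a field $V$ of contractions, define $V^0=V$ and
\[
V_x^t=\int V_yH_t(x,y)^*\,p_t(x,\dd y).
\]
This is again a field of contractions, and $(V^t)^*v=Q_t^E(V^*v)$ for $v\in\ell^2$. Hence
\begin{equation}\label{eq:flow}
(V^t)^{t'}=V^{t+t'},\qquad T_{V^t}=T_VQ_t^E .
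\end{equation}
Smoothing the field has almost the same effect as smoothing each aligned section.

\begin{lemma}[Approximate commutation]\label{lem:comm}
For every field $V$ of contractions, $s\in W^{1,2}(E)$, $t>0$ and $p\in[2,\infty)$,
\[
\|Q_t^Es-s\|_p\le\sqrt{pt}\,\|\nabla s\|_p,\qquad \|V^ts-Q_t(Vs)\|_p\le\sqrt{pt}\,\|\nabla s\|_p .
\]
\end{lemma}

\begin{proof}
By truncation and Fatou's lemma, we may assume that $s$ is bounded.

\medskip\noindent\textit{Step 1: A scalar majorant.}
Put $u=Q_t^Es-s$ and $q=|s|^2+Q_t|s|^2-2\ip s{Q_t^Es}$. With $H=H_t(x,y)$,
\[
q(x)=\int\bigl(|s(x)|^2+|s(y)|^2-2\ip{s(x)}{Hs(y)}\bigr)\,p_t(x,\dd y).
\]
As $H$ is a contraction, the integrand dominates both $|Hs(y)-s(x)|^2$ and $|H^*s(x)-s(y)|^2$. Jensen's inequality gives $|u|^2\le q$ and $|V^ts-Q_t(Vs)|^2\le q$. Fix $\eta>0$ and set
\[
z=q+|u|^2+\eta=Q_t|s|^2+|u-s|^2-2|s|^2+\eta .
\]
Then $q\le z$ and $2|u|^2\le z$. The function $z$ is uniformly bounded, lies in $W^{1,2}$, is $C^1$ in $t>0$ as an element of $L^1$, and tends to $\eta$ in $L^1$ as $t\to0$.

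\medskip\noindent\textit{Step 2: Its evolution.}
Let $\phi\in W^{1,2}$ be bounded. Since $u+s$ solves the heat equation,
\[
\int\phi\,\partial_t|u-s|^2=-2\int\phi\,\bigl(|\nabla u|^2-|\nabla s|^2\bigr)-2\int\ip{\dd\phi\otimes(u-s)}{\nabla(u+s)} .
\]
Also
\[
\int\ip{\dd\phi}{\dd(|u-s|^2-2|s|^2)}=2\int\ip{\dd\phi\otimes(u-s)}{\nabla(u-s)}-4\int\ip{\dd\phi\otimes s}{\nabla s}.
\]
Adding these and using the heat equation for $Q_t|s|^2$ gives
\[
\int\phi\,\partial_tz+\int\ip{\dd\phi}{\dd z}=2\int\phi\,\bigl(|\nabla s|^2-|\nabla u|^2\bigr)-4\int\ip{\dd\phi\otimes u}{\nabla s}.
\]

\medskip\noindent\textit{Step 3: Energy estimate.}
Take $r=p/2$ and $\phi=z^{r-1}$. Using $|u|\le\sqrt{z/2}$ and completing the square,
\begin{align*}
\frac1r\frac{\dd}{\dd t}\int z^r
&\le2\int z^{r-1}|\nabla s|^2+(r-1)\int z^{r-2}\bigl(2\sqrt{2z}\,|\nabla s|\,|\dd z|-|\dd z|^2\bigr)\\
&\le2r\int z^{r-1}|\nabla s|^2\le p\,\|z\|_r^{r-1}\|\nabla s\|_p^2 .
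\end{align*}
Hence $\|q\|_r\le\|z\|_r\le\eta+pt\|\nabla s\|_p^2$. Let $\eta\to0$.
\end{proof}

\section{Proof of the Concentration Theorem}\label{app:main}

Multiplying the Riemannian metric by a constant, with $\mu$ fixed, multiplies all gradient norms by a common factor. We may therefore assume $\CLS=1$ in part (i) and $\CP=1$ in part (ii). In both cases $\Var(Q_tf)\le e^{-2t}\Var(f)$ and $\Var(Js)\le2\|\nabla s\|_2^2$.

Put $A=70$. Call an alignment $P$ into $\ell^2$ \emph{admissible} if
\[
\|Ps-T_Ps\|_2\le A\|\nabla s\|_2\qquad\text{for all }s\in W^{1,2}(E).
\]
The alignment $J$ is admissible. The heat flow improves the tails of an alignment, but it destroys the isometry property by losing part of each section. We show that the lost part has controlled energy, and we align it again with $J$.

\subsection{The improvement step}

\begin{proposition}\label{prop:step}
Let $P$ be admissible and let $t\ge A^2$ be an integer. There is an admissible $P'$ such that, for all $s\in W^{1,2}(E)$ and $p\in[2,\infty)$,
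\[
\|P's-T_{P'}s\|_p\le20\,\bigl\|Q_t|Ps-T_Ps|\bigr\|_p+100\sqrt{pt}\,\|\nabla s\|_p .
\]
\end{proposition}

\begin{proof}
Write $T=T_P$ and $F=Ps-Ts$. Put $a=\|Q_t|F|\|_p$ and $b=\sqrt{pt}\,\|\nabla s\|_p$. None of the fields or operators constructed below depends on $s$ or $p$.

\medskip\noindent\textit{Step 1: Smoothing.}
Let $V=P^t$ and $S=T_V=TQ_t^E$. By \eqref{eq:flow},
\[
Vs=Q_t(Ps)+\sum_{j=0}^{t-1}Q_j\bigl[(P^{t-j-1})^1s-Q_1(P^{t-j-1}s)\bigr].
\]
By Lemma~\ref{lem:comm}, each bracket has $L^2$ norm at most $\sqrt2\|\nabla s\|_2$. Subtracting means and using the decay of variance gives
\begin{equation}\label{eq:V2}
\|Vs-Ss\|_2\le\Bigl(Ae^{-t}+\frac{\sqrt2}{1-e^{-1}}\Bigr)\|\nabla s\|_2\le3\|\nabla s\|_2 .
\end{equation}
Applying Lemma~\ref{lem:comm} once over the whole interval, and using $|Q_tF|\le Q_t|F|$, gives
\begin{equation}\label{eq:Vp}
\|Vs-Ss\|_p\le a+2b .
\end{equation}

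\medskip\noindent\textit{Step 2: The part of $s$ lost by smoothing.}
Let $K=S^*S=Q_t^ET^*TQ_t^E$, so that $0\le K\le I$. Let $\Pi$ be the spectral projection of $K$ for $[1/2,1]$, and put $s'=s-\Pi s$. We claim that
\begin{equation}\label{eq:lost}
\|\nabla s'\|_2\le5\|\nabla s\|_2,\qquad \|s'\|_p\le a+6b .
\end{equation}
The spectral theorem gives $\|\nabla Q_t^Eh\|_2\le\|h\|_2/(2\sqrt t)$. Also $(Kh)(x)=V_x^*Sh$. Therefore
\begin{equation}\label{eq:K}
\|\nabla Kh\|_2\le\frac{\|h\|_2}{2\sqrt t},\qquad \|Kh\|_\infty\le\|h\|_2\qquad(h\in L^2(E)).
\end{equation}
Put $u=s-Q_t^Es$. By the spectral theorem again, $\|u\|_2\le\sqrt t\,\|\nabla s\|_2$ and $\|\nabla u\|_2\le\|\nabla s\|_2$. Since $s-T^*Ts=P^*F$, we have
\[
s-Ks=u+Q_t^Ew,\qquad w=P^*F+T^*Tu .
\]
Admissibility and $A\le\sqrt t$ give $\|w\|_2\le2\sqrt t\,\|\nabla s\|_2$. Hence
\begin{equation}\label{eq:res}
\|s-Ks\|_2\le3\sqrt t\,\|\nabla s\|_2,\qquad \|\nabla(s-Ks)\|_2\le2\|\nabla s\|_2 .
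\end{equation}
Moreover $\|T^*Tu\|_\infty\le\|u\|_2$, so Lemma~\ref{lem:dom} gives $|s-Ks|\le|u|+Q_t|F|+\|u\|_2$ pointwise. By Lemma~\ref{lem:comm},
\begin{equation}\label{eq:resp}
\|s-Ks\|_p\le b+a+\sqrt t\,\|\nabla s\|_2 .
\end{equation}
Define $\psi(\lambda)=1/(1-\lambda)$ for $\lambda<1/2$ and $\psi(\lambda)=-1/\lambda$ for $\lambda\ge1/2$. On $[0,1]$ we have $|\psi|\le2$ and $\mathbf 1_{\lambda<1/2}=(1-\lambda)+\lambda\psi(\lambda)(1-\lambda)$. Thus
\[
s'=(s-Ks)+Kh,\qquad h=\psi(K)(s-Ks),\qquad \|h\|_2\le6\sqrt t\,\|\nabla s\|_2 .
\]
Now \eqref{eq:K}--\eqref{eq:resp} prove \eqref{eq:lost}, because $7\sqrt t\,\|\nabla s\|_2\le5b$.

\medskip\noindent\textit{Step 3: Reassembling an alignment.}
Let $\chi(\lambda)=\lambda^{-1/2}\mathbf 1_{\lambda\ge1/2}$, and define
\[
W_x=\chi(SS^*)V_x,\qquad R=T_W=\chi(SS^*)S,\qquad D_x=I-W_x^*W_x .
\]
Then $\|W_x\|\le\sqrt2$, $\|D_x\|\le1$ and $R^*R=K\chi(K)^2=\Pi$. In particular,
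\begin{equation}\label{eq:R}
Rs'=0,\qquad W_x^*Rs=s(x)-s'(x).
\end{equation}
Let $\Phi_x=(W_x,J_xD_x):E_x\to\ell^2\oplus\ell^2$, and let $P'$ be a polar factor of $\Phi$. Consider the constant vector $v=(Rs,T_Js')$ and the three functions
\[
\alpha=Ws-Rs,\qquad \beta=Js'-T_Js',\qquad \gamma=Ws'-Rs'=Ws' .
\]
By \eqref{eq:R}, $Ds=s'-W^*\alpha$. Also $J^*T_Js'=s'-J^*\beta$ and $Ds'=s'-W^*\gamma$. Therefore
\begin{align*}
\Phi s-v&=(\alpha,\ \beta-JW^*\alpha),\\
\Phi^*v-s&=-s'+D(s'-J^*\beta)=-W^*\gamma-DJ^*\beta .
\end{align*}
Lemma~\ref{lem:round} gives the pointwise bound
\begin{equation}\label{eq:point}
|P's-v|\le\sqrt3\,|\alpha|+2|\beta|+\sqrt2\,|\gamma|\le2\bigl(|\alpha|+|\beta|+|\gamma|\bigr).
\end{equation}

\medskip\noindent\textit{Step 4: The two estimates.}
We have $\alpha=\chi(SS^*)(Vs-Ss)$ and $\gamma=\chi(SS^*)(Vs'-Ss')$. Apply \eqref{eq:V2} to $s$ and to $s'$, apply the variance bound for $J$ to $s'$, and use \eqref{eq:lost}. This gives
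\[
\|\alpha\|_2\le3\sqrt2\,\|\nabla s\|_2,\qquad \|\beta\|_2\le5\sqrt2\,\|\nabla s\|_2,\qquad \|\gamma\|_2\le15\sqrt2\,\|\nabla s\|_2 .
\]
Since $46\sqrt2<70$, inequality \eqref{eq:point} shows that $P'$ is admissible.

In $L^p$ we need only the size of $s'$, and not its derivative. By \eqref{eq:Vp} and \eqref{eq:lost},
\[
\|\alpha\|_p+\|\beta\|_p+\|\gamma\|_p\le\sqrt2\,(a+2b)+(2+\sqrt2)(a+6b)\le5a+25b .
\]
Inequality \eqref{eq:point} and recentering each contribute a factor $2$.
\end{proof}

\subsection{Limits of alignments}

\begin{lemma}\label{lem:limit}
For any sequence of alignments $P^{(j)}$ into $\ell^2$ there is an alignment $P$ such that, for all $s\in L^2(E)$ and $p\in[2,\infty)$,
\[
\|Ps-T_Ps\|_p\le4\limsup_{j\to\infty}\|P^{(j)}s-T_{P^{(j)}}s\|_p .
\]
\end{lemma}

\begin{proof}
Write $T_j=T_{P^{(j)}}$ and fix an orthonormal basis $(u_i)$ of $L^2(E)$. After composing $P^{(j)}$ with an orthogonal map, we may assume that $T_ju_i\in\R^i$ for $i\le j$. Since $\|T_j\|\le1$, along a subsequence $T_js$ converges in norm for every $s$, say to $Ts$. The $P^{(j)}$ have norm $\sqrt k$ in the Hilbert space of square-integrable fields. Along a further subsequence they converge weakly to a field $\Phi$. For each $s$ it follows that
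\[
P^{(j)}s-T_js\rightharpoonup\Phi s-Ts,\qquad (P^{(j)})^*T_js-s\rightharpoonup\Phi^*Ts-s
\]
weakly in $L^1$. Both sequences are bounded pointwise by $|P^{(j)}s-T_js|$. By weak lower semicontinuity, both limits have $L^p$ norm at most $\limsup_j\|P^{(j)}s-T_js\|_p$. Let $P$ be a polar factor of $\Phi$, apply Lemma~\ref{lem:round} with $v=Ts$, and recenter.
\end{proof}

\subsection{Iteration}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a fixed $t$, start from $P^{(0)}=J$ and apply Proposition~\ref{prop:step} repeatedly. This gives admissible alignments $P^{(j)}$. Let $P$ be given by Lemma~\ref{lem:limit}; then $\|Ps-T_Ps\|_2\le4A\|\nabla s\|_2$. Fix a bounded $s\in W^{1,2}(E)$ with $\|\nabla s\|_p<\infty$, and put $F_j=P^{(j)}s-T_{P^{(j)}}s$.

\medskip\noindent\textit{Step 1: Part (i) for $N=\infty$.}
Take $t=A^2$, which does not depend on $p$. Put $\theta_j=\sup_{2\le q\le p}\|F_j\|_q/\sqrt q$, which is finite. Gross's theorem \cite{Gross}, \cite[Theorem~5.2.3]{BGL} states that $\|Q_tf\|_q\le\|f\|_{q'}$ whenever $q-1\le e^{2t}(q'-1)$ and $q'>1$. Choose $q'=\max\{2,1+(q-1)e^{-2t}\}\le q$. Either $q'=2$, and admissibility applies, or $q'\le2qe^{-2t}$. In both cases
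\[
\bigl\|Q_t|F_j|\bigr\|_q\le A\|\nabla s\|_2+\sqrt{2q}\,e^{-t}\theta_j .
\]
Proposition~\ref{prop:step} now gives $\theta_{j+1}\le\theta_j/2+120A\|\nabla s\|_p$. Hence $\limsup_j\theta_j\le240A\|\nabla s\|_p$, and
\[
\|Ps-T_Ps\|_p\le960A\sqrt p\,\|\nabla s\|_p .
\]

\medskip\noindent\textit{Step 2: Part (ii) for $N=\infty$.}
Take $t=\lceil A^2p\rceil$. The operator $f\mapsto Q_tf-\int f\,\dd\mu$ has norm at most $e^{-t}$ on $L^2$ and at most $2$ on $L^\infty$. By the Riesz--Thorin theorem and admissibility,
\[
\bigl\|Q_t|F_j|\bigr\|_p\le A\|\nabla s\|_2+2e^{-2t/p}\|F_j\|_p .
\]
Thus $\|F_{j+1}\|_p\le\|F_j\|_p/2+Cp\|\nabla s\|_p$. As before, $\|Ps-T_Ps\|_p\le Cp\|\nabla s\|_p$.

\medskip\noindent\textit{Step 3: Conclusion.}
Both bounds extend to unbounded $s$ by truncation and Fatou's lemma. For finite $N$, apply Lemma~\ref{lem:compress} to $P$ and use $\Var(Ps)\le16A^2\|\nabla s\|_2^2$. Finally, undo the rescaling of the metric.
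\end{proof}

\section{Statistical Consequences and Lower Bounds}\label{app:stat}

\begin{proof}[Proof of Corollary~\ref{cor:conf}]
The first bound is Markov's inequality with $p=2+\log(1/\delta)$. For the second, put $\zeta_i=Y_i-T_Ps$. Theorem~\ref{thm:main}(i) gives $\|\zeta_i\|_p\le a\sqrt p$ for all $p\ge2$, with $a=CL\sqrt{\omega\CLS}$. For independent centered Hilbert-valued variables and $\lambda,r>0$, Pinelis \cite[Theorem~3.1]{Pinelis} proves
\[
\mathbb P\Bigl(\Bigl|\sum_i\zeta_i\Bigr|\ge r\Bigr)\le2e^{-\lambda r}\prod_i\E\bigl(e^{\lambda|\zeta_i|}-\lambda|\zeta_i|\bigr).
\]
Each factor is at most $1+\sum_{p\ge2}(\lambda a)^pp^{p/2}/p!\le e^{C\lambda^2a^2}$. Optimizing over $\lambda$ gives the tail bound $2\exp(-r^2/(Cna^2))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mom}]
For i.i.d.\ Hilbert-valued variables of total variance $v$ and $n\ge C\log(2/\delta)$, the estimator of \cite[Section~4.1]{Minsker} has error at most $C\sqrt{v\log(2/\delta)/n}$ with probability at least $1-\delta$. Here $v\le\Var(Ps)+\sigma^2$, and Theorem~\ref{thm:poincare} applies.
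\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bv}]
(i) Since $\hat s-s=J^*(\bar Z-Js)$,
\[
\E\|\hat s-s\|_2^2\le\Var(Js)+\E|\bar Z-T_Js|^2\le\Var(Js)+\frac{\Var(Js)+\sigma^2}n .
\]
Apply Theorem~\ref{thm:poincare}. The last assertion is the bound $\|T_P\|\le1$.

(ii) We may assume $R_n<\infty$. The scalar risk equals
\[
b(f)+\E\sum_i\|w_i\|_2^2\,\E[\xi_i^2\mid X_i],\qquad b(f)=\E\Bigl\|\sum_iw_if(X_i)-f\Bigr\|_2^2 .
\]
By homogeneity, $R_n=\beta L^2+\nu\sigma^2$, where $\nu=\E\sum_i\|w_i\|_2^2$ and $\beta$ is the best constant in $b(f)\le\beta\|\dd f\|_2^2$. Apply the risk formula to each coordinate of $Js$ and of $J_{X_i}\xi_i$, and sum. Theorem~\ref{thm:kato} gives
\[
\E\Bigl\|\sum_iw_iJ_{X_i}Z_i-Js\Bigr\|_2^2\le\beta\|\dd(Js)\|_2^2+\nu\sigma^2\le2R_n .
\]
Applying $J_x^*$ does not increase the error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textit{Step 1: Geometry.}
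The ratio in question does not depend on the scale of the metric. We give the tangent space $\mathrm{Hom}(x,x^\perp)$ at a $k$-plane $x$ the Hilbert--Schmidt norm. The eigenvalues of the scalar Laplacian are then $\sum_i2m_i(2m_i+\ell-2i)$, where $(m_i)$ runs over partitions with at most $\min(k,\ell-k)$ parts \cite{JC}. The least positive one is $2\ell$, so $\CP=1/(2\ell)$.

Let $\pi_x$ be the orthogonal projection onto $E_x=x$. The connection is $\nabla s=\pi\,\dd s$. For $v\in\R^\ell$ put $s_v(x)=\pi_xv$. For $e\in\mathrm{Hom}(x,x^\perp)$ we have $\nabla_es_v=e^*(I-\pi_x)v$, and so $|\nabla s_v|^2=k|(I-\pi_x)v|^2$. Since $\int\pi_x\,\dd\mu=(k/\ell)I$,
\[
\|s_v\|_2^2=\frac k\ell|v|^2,\qquad \|\nabla s_v\|_2^2=(\ell-k)\|s_v\|_2^2,\qquad 2\CP\|\nabla s_v\|_2^2=\Bigl(1-\frac k\ell\Bigr)\|s_v\|_2^2 .
\]

\medskip\noindent\textit{Step 2: Part (i).}
The sections $s_v$ form a space of dimension $\ell$. By \eqref{eq:T}, $\|T_P\|_{\HS}^2=k$, so some element $s$ of an orthonormal basis of this space has $|T_Ps|^2\le k/\ell$. Then $\Var(Ps)\ge1-k/\ell=2\CP\|\nabla s\|_2^2$.

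\medskip\noindent\textit{Step 3: Part (ii).}
The linear map $v\mapsto T_Ps_v$ from $\R^{N+1}$ to $\R^N$ vanishes at some $v\ne0$. For this $v$,
\[
\Var(Ps_v)=\|s_v\|_2^2=\frac{\ell}{\ell-k}\cdot2\CP\|\nabla s_v\|_2^2=2\omega\,\CP\|\nabla s_v\|_2^2 .\qedhere
\]
\end{proof}

\end{document}
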